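# Statistical Estimation of Non-reversible Markov Kernels under an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfer and Kontorovich bounded the trajectory length needed to estimate a Markov kernel in terms of its pseudo-spectral gap or its mixing time. We determine how far these parameters can be replaced by the absolute spectral gap $\gamma$, the exponential rate of convergence of the chain. For the operator infinity norm, we find the minimax sample complexity up to universal constants. With $d$ states and minimum stationary probability $\pi_\star$, the mixing term $\ln d/(\gamma\pi_\star)$ of reversible chains must be supplemented by $d/(\gamma\pi_\star\ln(1/\pi_\star))$. For the entry-wise norm, the loss is only logarithmic, although the mixing time can be as large as $d/\gamma$. When the doublet frequencies have half-norm at most $S\le d$, the mixing term grows by a factor of at most order $\ln d/\ln S$, and this factor is attained whenever $S\ge\ln d$.

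## 1 Introduction

Learning a distribution on $d$ points to precision $\varepsilon$ in total variation takes on the order of $d/\varepsilon^2$ independent samples. When the data form one trajectory of a Markov chain and the target is its kernel, the answer also depends on how quickly the chain forgets its past. Wolfer and Kontorovich (2021) studied two versions of this problem. For the operator norm $\|\cdot\|_\infty$, their bound at constant confidence is, up to logarithmic factors,
$$\frac{d}{\varepsilon^2\pi_\star}+\frac{1}{\gamma_{\mathsf{ps}}\pi_\star},$$
where $\gamma_{\mathsf{ps}}$ is the pseudo-spectral gap. For the stationary law $Q$ of two consecutive states, it is $t_{\rm mix}\,|||Q|||_{1/2}/\varepsilon^2$, which does not involve $d$.

The standing hypothesis of that work is geometric ergodicity. On a finite space, the best geometric rate is given by the absolute spectral gap $\gamma_\star$. For reversible chains, both bounds hold with $1/\gamma_\star$ as the mixing parameter. We ask whether they can be strengthened in the same way without reversibility, and at what cost.

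**Our contributions.** For $\|\cdot\|_\infty$, we prove matching upper and lower bounds in $d,\varepsilon,\pi_\star,\gamma_\star$ and the confidence level. The cost is polynomial. For a uniform stationary distribution and constant precision, reversible chains with gap $\gamma$ can be learned in $O(d^2+d\ln d/\gamma)$ steps, whereas general chains need
$$\Theta\Big(d^2+\frac{d^2}{\gamma\ln d}\Big).$$

For the entry-wise norm, we show that $t_{\rm mix}$ can always be replaced by $\ln d/\gamma_\star$, and we prove a sharper bound which is optimal once the half-norm exceeds $\ln d$. The dependence on $d$ cannot be removed, even for bounded half-norm and $\gamma_\star\ge1/2$.

## 2 Definitions and notation

Vectors are rows, $e_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive universal constants that may change from line to line.

Let $M$ be an irreducible kernel on $[d]$, $d\ge2$, with stationary distribution $\pi$ and eigenvalues $1=\lambda_1,\lambda_2,\dots,\lambda_d\in\mathbb C$. We call $\lambda_2,\dots,\lambda_d$ *nontrivial*, and put
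$$\gamma_\star=1-\max_{k\ge2}|\lambda_k|,\qquad \pi_\star=\min_i\pi_i,\qquad Q=\operatorname{diag}(\pi)M .$$
The two norms are $\|A\|_\infty=\max_i\sum_j|A(i,j)|$ and $|||A|||=\sum_{i,j}|A(i,j)|$. The half-norms are
$$|||Q|||_{1/2}=\Big(\sum_{i,j}\sqrt{Q(i,j)}\Big)^2,\qquad \|\pi\|_{1/2}=\Big(\sum_i\sqrt{\pi_i}\Big)^2\le\min\{d,|||Q|||_{1/2}\}.$$

We observe $X_0,\dots,X_m$. Let $N_{ij}$ count the transitions from $i$ to $j$, and let $N_i=\sum_jN_{ij}$. The counting estimators are $\widehat Q(i,j)=N_{ij}/m$ and $\widehat M(i,j)=N_{ij}/N_i$, with a uniform row when $N_i=0$.

Write $T_j=\min\{t\ge0:X_t=j\}$ and $T_j^+=\min\{t\ge1:X_t=j\}$. The worst hitting time of $j$ is $h_j=\max_i\mathbb E_iT_j$, and the commute time is $\kappa_{ij}=\mathbb E_iT_j+\mathbb E_jT_i$. The following identities hold for every finite irreducible chain (Aldous and Fill, 2002, Chapter 2; Hunter, 2014):
$$\sum_j\pi_j\mathbb E_iT_j=\sum_{k\ge2}\frac1{1-\lambda_k}\quad\text{for all }i,\tag{2.1}$$
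$$\mathbb P_i(T_j<T_i^+)=\frac1{\pi_i\kappa_{ij}}\quad\text{for }i\ne j,\tag{2.2}$$
$$\mathbb P_\pi(T_j=t)=\pi_j\,\mathbb P_j(T_j^+>t)\quad\text{for }t\ge0.\tag{2.3}$$

## 3 Main results

### 3.1 Estimation with respect to $\|\cdot\|_\infty$

Define
$$m_\infty=\frac{d+\ln(1/\delta)}{\varepsilon^2\pi_\star}+\frac{\ln(d/\delta)}{\gamma\pi_\star}+\frac{d\,\ln(1/\delta)}{\gamma\pi_\star\ln(1/\pi_\star)}.$$

**Theorem 3.1 (Upper bound for $\|\cdot\|_\infty$).** *Let $\varepsilon\in(0,2)$ and $\delta\in(0,1/10]$, and suppose $\gamma_\star\ge\gamma>0$. For every initial distribution and every $m\ge Cm_\infty$, we have $\|\widehat M-M\|_\infty<\varepsilon$ with probability at least $1-\delta$.*

**Theorem 3.2 (Lower bound for $\|\cdot\|_\infty$).** *Let $d\ge66$, $\pi_\star\in(0,1/d]$, $\gamma\in(0,1/2]$, $\varepsilon\in(0,1/32]$, $\delta\in(0,1/10]$ and $m\le cm_\infty$. For every estimator there is a stationary $d$-state chain, with minimum stationary probability $\pi_\star$ and $\gamma_\star\ge\gamma$, on which its $\|\cdot\|_\infty$ error is at least $\varepsilon$ with probability greater than $\delta$.*

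Reversible chains satisfy the classical bound $h_j\le2/(\gamma\pi_\star)$. For them, the proof of Theorem 3.1 gives only the first two terms of $m_\infty$. The third term is therefore due to non-reversibility.

**Remark 3.1.** In the same range of $d,\pi_\star,\gamma$, the proofs show that the largest possible expected cover time has order
$$\frac1{\gamma\pi_\star}\Big(\ln d+\frac d{\ln(1/\pi_\star)}\Big).$$

### 3.2 Estimation with respect to $|||\cdot|||$

**Theorem 3.3 (Upper bound for $|||\cdot|||$).** *Suppose the chain is stationary, $\gamma_\star\ge\gamma>0$ and $|||Q|||_{1/2}\le S$, where $S\ge2$. With $s=\min\{S,d\}$, we have $\mathbb E\,|||\widehat Q-Q|||\le\varepsilon$ whenever*
$$m\ge\frac C{\varepsilon^2}\Big(S+\frac s\gamma\cdot\frac{\ln d}{\ln s}\Big).$$

**Theorem 3.4 (Lower bound for $|||\cdot|||$).** *Let $2^{20}\le S\le d^2$, $s=\min\{S,d\}$, $\gamma\in(0,1/2]$, $\varepsilon\in(0,1/32]$ and*
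$$m\le\frac c{\varepsilon^2}\Big(S+\frac s\gamma\cdot\frac{\ln d}{\ln(s\ln d)}\Big).$$
*For every estimator of $Q$ there is a stationary chain on at most $d$ states, with $\gamma_\star\ge\gamma$ and $|||Q|||_{1/2}\le S$, on which its $|||\cdot|||$ error is at least $\varepsilon$ with probability at least $1/2$.*

The bounds agree up to constants when $S\ge\ln d$. For smaller $S$ they differ by at most a factor of order $\ln\ln d$, and we leave that gap open.

**Remark 3.2.** Fix $S=2^{20}$ and $\gamma=1/2$, and let $d\to\infty$. Theorem 3.4 shows that no sample size depending only on the precision, the half-norm and the rate of geometric ergodicity can suffice.

**Remark 3.3.** Both upper bounds use only the weaker hypothesis that $\operatorname{Re}\lambda_k\le1-\gamma$ for $k\ge2$, which allows periodic chains.

## 4 Overview of techniques

### 4.1 Upper bounds

After time $\ln d/\gamma$, a non-reversible chain may still be far from equilibrium, but the trace of its semigroup is already at most $2$. We exploit this in two ways.

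First, return probabilities are supermultiplicative. Few states can therefore have large return probabilities at earlier times, and this produces the logarithms in the denominators.

Second, the trace controls the logarithmic derivative of each $2\times2$ principal minor of the resolvent. This yields a bound on commute times in terms of returns over a horizon that can be much shorter than the mixing time (Lemma 6.2).

### 4.2 Lower bounds

We need chains with slow behavior that their eigenvalues do not reveal.

For $\|\cdot\|_\infty$, we construct a rarely entered state with holding probability $q$ close to $1$. Together with a cycle of length $n$, it contributes the factor $1-(qz)^n$ to $\det(I-zM)$. A signed perturbation of size $q^{n/2}$, routed through a deterministic path, cancels the term $(qz)^n$. When $1-q$ has order $\ln(1/\pi_\star)/n$, this perturbation is small enough that a rank-one correction restores both positivity and the prescribed stationary distribution.

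For $|||\cdot|||$, we use $k$ heavy states with holding probability $q$, and add many light states that barely affect the half-norm. The light states replace each slow factor $1-qz$ by a truncation of $\exp(-\sum_{t\le b}(qz)^t/t)$. This function agrees with $1-qz$ up to order $b$ and has no zeros. Its truncation at degree $e^{O(b)}$ still has none in $|z|\le2$, so $b$ can have order $\ln d$.

## 5 Related work

The two estimation problems come from Wolfer and Kontorovich (2021). So do two ideas that we reuse in the lower bounds: perturbing the row of a rare state, and hiding information in unvisited states. Their mixing lower bound uses reversible chains, so it cannot detect the third term of $m_\infty$. Chan, Ding and Li (2021) relate the operator-norm problem for irreducible chains to repeated covering of the state space, and Section 6.1 begins with the same reduction. Other losses are treated by Hao, Orlitsky and Pichapati (2018) and in *Mixing-Agnostic Estimation of Markov Chains* (2026).

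The pseudo-spectral gap (Paulin, 2015) and the gap of Chatterjee (2023) are defined through singular values. In terms of eigenvalues, Jerison (2013) proved $t_{\rm mix}\le Cd\gamma_\star^{-1}\ln(e/\gamma_\star)$ and gave examples with $t_{\rm mix}$ of order $d/\gamma_\star$. Inserting such a worst-case mixing time into the bounds of Wolfer and Kontorovich gives, at best, mixing terms $d\ln(d/\delta)/(\gamma\pi_\star)$ and $Sd/(\gamma\varepsilon^2)$. Theorems 3.1 and 3.3 improve on both. The case $s=d$ of Theorem 3.3 can be obtained from (2.1); the difficulty lies in $s\ll d$. We know of no earlier matching bounds for either problem in terms of the eigenvalue gap of a non-reversible chain.

It is known that eigenvalues can conceal slow behavior. Kontoyiannis and Meyn (2012) showed that geometric ergodicity does not imply an $L^2$ gap. The closest construction to Lemma 6.6 is that of Mehta and Schulman (2020), whose doubly stochastic matrices have only zero nontrivial eigenvalues and edge expansion at most $d^{-1/2}$. Mehta (2022) proposed a family with still smaller expansion and conjectured that its entries are nonnegative. Our application requires a single poorly connected state of minimal mass, for every value of $\pi_\star$.

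The rank-one correction goes back to Brauer (1952). Adding states in order to realize a desired nonzero spectrum is the theme of Boyle and Handelman (1991). The series in Lemma 6.7 comes from the Weierstrass primary factors. The determinant in Lemma 6.2 is familiar from the theory of Markov loop measures (Le Jan, 2011).

## 6 Proofs

In the upper bounds we write
$$H_t=e^{t(M-I)},\qquad u_j(t)=H_t(j,j),\qquad t_0=\frac{\ln d}\gamma,\qquad g_j=\int_0^\infty e^{-t/\tau}u_j(t)\,dt,$$
where the horizon $\tau\ge t_0$ is chosen in each application. The semigroup property and the eigenvalue hypothesis give
$$u_j(t)^a\le u_j(at)\quad(a=1,2,\dots),\qquad\sum_ju_j(t)\le1+de^{-\gamma t}.\tag{6.1}$$
In particular, $\sum_ju_j(t)\le2$ for $t\ge t_0$. We also put $L=\ln(1/\pi_\star)$ and $\Lambda=1+d/L$.

### 6.1 Proof of Theorem 3.1

Let $n=\lceil2\varepsilon^{-2}\ln(d2^{d+1}/\delta)\rceil$, and extend the trajectory indefinitely.

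**Accuracy of well-visited rows.** The states following successive visits to $j$ are independent with law $M(j,\cdot)$ (Billingsley, 1961). For $A\subseteq[d]$, let $Y_N$ be the number of the first $N$ of them that lie in $A$, minus $NM(j,A)$. By Hoeffding's lemma, $\exp(2\varepsilon Y_N-N\varepsilon^2/2)$ is a supermartingale. The maximal inequality gives
$$\mathbb P(\exists N\ge n:\ Y_N\ge N\varepsilon/2)\le e^{-n\varepsilon^2/2}.$$
Take a union bound over $j$ and $A$. With probability at least $1-\delta/2$, every row with $N_j\ge n$ has $\ell_1$ error less than $\varepsilon$.

**Number of visits.** The Markov property gives Kac's bound $\mathbb E_iT_j^a\le a!\,h_j^a$. With $\theta=1/(2h_j)\le1/2$, it follows that $\mathbb Ee^{\theta T_j}\le2$ from any initial distribution. By (2.3),
$$\mathbb E_je^{\theta T_j^+}=1+\frac{e^\theta-1}{\pi_j}\,\mathbb E_\pi e^{\theta T_j}\le e^{4\theta/\pi_j}.$$
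The time of the $n$th visit is $T_j$ plus $n-1$ independent return times. Hence, for $m\ge8n/\pi_\star$,
$$\mathbb P(N_j<n)\le2e^{4\theta n/\pi_j-\theta m}\le2e^{-m/(4h_j)}.$$

Order the hitting times as $h_{(1)}\ge\dots\ge h_{(d)}$. These probabilities sum to at most $\delta/2$ provided that $m\ge4h_{(k)}\ln(8k^2/\delta)$ for every $k$. By Lemma 6.3 below,
$$h_{(k)}\ln\frac{8k^2}\delta=h_{(k)}\Big(2\ln 2k+\ln\frac2\delta\Big)\le\frac C{\gamma\pi_\star}\Big(\ln d+\Lambda\ln\frac1\delta\Big).$$
Thus $m\ge Cm_\infty$ suffices. $\square$

**Lemma 6.1 (Early returns).** *For every set $B$ of $k\ge1$ states,*
$$\frac1k\sum_{j\in B}\int_0^{t_0}u_j(t)\,dt\le\frac{6t_0}{\ln2k}.$$

**Proof.** For $k\le3$, use $u_j\le1$. Let $k\ge4$ and $0<t\le t_0$, and put $a=\lceil t_0/t\rceil\le2t_0/t$. By Jensen's inequality and (6.1),
$$\frac1k\sum_{j\in B}u_j(t)\le\Big(\frac1k\sum_{j\in B}u_j(at)\Big)^{1/a}\le(2/k)^{t/(2t_0)}.$$
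The integral is at most $2t_0/\ln(k/2)\le6t_0/\ln2k$. $\square$

**Lemma 6.2 (Commute times).** *For $i\ne j$ and every $\tau\ge t_0$,*
$$\kappa_{ij}\le e^7\,\frac{g_ig_j}{\tau\,\pi_i\pi_j}.$$

**Proof.** For $\zeta>0$, let $G_\zeta=((1+\zeta)I-M)^{-1}=\int_0^\infty e^{-\zeta t}H_t\,dt$. Let $D(\zeta)$ be its principal minor on $\{i,j\}$. By the strong Markov property,
$$D(\zeta)=G_\zeta(i,i)\,G_\zeta(j,j)\Big(1-\mathbb E_i(1+\zeta)^{-T_j}\;\mathbb E_j(1+\zeta)^{-T_i}\Big).$$
Since $\zeta G_\zeta(i,i)\to\pi_i$ as $\zeta\downarrow0$, we obtain
$$\lim_{\zeta\downarrow0}\zeta D(\zeta)=\pi_i\pi_j\kappa_{ij},\qquad D(1/\tau)\le g_ig_j.\tag{6.2}$$

Let $M'$ be $M$ with rows and columns $i,j$ deleted. Jacobi's complementary minor formula gives
$$D(\zeta)=\frac{\det((1+\zeta)I-M')}{\det((1+\zeta)I-M)}.$$
Taking logarithmic derivatives,
$$-(\ln D)'(\zeta)=\int_0^\infty e^{-\zeta t}\psi(t)\,dt,\qquad\psi(t)=\operatorname{tr}H_t-\operatorname{tr}e^{t(M'-I)}.\tag{6.3}$$
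Killing the chain at $i$ and $j$ decreases its return probabilities, so $0\le\psi(t)\le1+de^{-\gamma t}$.

We need a better bound for $t\le t_0$. The resolvent $R_\zeta$ of any substochastic matrix satisfies $R_\zeta(y,x)\le R_\zeta(x,x)$ and has row sums at most $1/\zeta$. Consequently,
$$-\frac{d}{d\zeta}R_\zeta(x,x)=\sum_yR_\zeta(x,y)R_\zeta(y,x)\le\frac{R_\zeta(x,x)}\zeta .$$
By Cramer's rule, $D(\zeta)=G_\zeta(i,i)\widetilde G_\zeta(j,j)$, where $\widetilde G_\zeta$ is the resolvent of $M$ with only $i$ deleted. Therefore $-(\ln D)'(\zeta)\le2/\zeta$. Setting $\zeta=1/t_0$ in (6.3) gives $\int_0^{t_0}\psi\le2et_0$.

Now split the integral in (6.3) at $t_0$. For every $\zeta>0$,
$$-(\ln D)'(\zeta)\le2et_0+\frac1\zeta+\frac1\gamma\le7t_0+\frac1\zeta.$$
Thus $\zeta D(\zeta)e^{7t_0\zeta}$ is nondecreasing. Compare its limit at $0$ with its value at $1/\tau$, and use (6.2). $\square$

**Lemma 6.3 (Ordered hitting times).** *For $1\le k\le d$,*
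$$h_{(k)}\le\frac C{\gamma\pi_\star}\min\Big\{\Lambda,\ \frac{\Lambda+\ln d}{\ln2k}\Big\}.$$

**Proof.** Take $\tau=d/\gamma$. The sum in (2.1) is at most $\tau$, so $h_j\le\tau/\pi_\star$. This settles the case $\pi_\star>1/16$, where $d<16$. Assume from now on that $\pi_\star\le1/16$.

Average the inequality $\mathbb E_xT_j\le\mathbb E_xT_i+\mathbb E_iT_j$ over $i\sim\pi$. Using Lemma 6.2 and the bound $\sum_ig_i\le2\tau$ from (6.1), we get
$$h_j\le\tau+\sum_{i\ne j}\pi_i\kappa_{ij}\le\tau+2e^7g_j/\pi_j.\tag{6.4}$$

We next prove an estimate of the kind obtained by Jerison (2013):
$$|u_j(t)-\pi_j|\le e^{2d-\gamma t/2}\qquad(t\ge2/\gamma).\tag{6.5}$$
Let $N=\lfloor\gamma t/\ln4\rfloor$ and $A=H_{t/N}-\mathbf 1^\top\pi$. All eigenvalues of $A$ have modulus at most $1/4$, and $|A^n(j,j)|\le1$ for all $n\ge0$. By Cramer's rule,
$$\sum_{n\ge0}A^n(j,j)z^n=\frac{f(z)}{\det(I-zA)},\qquad\deg f<d.$$
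The coefficients of the denominator have absolute sum at most $(5/4)^d$. Multiplying out shows that each coefficient of $f$ has modulus at most $(5/4)^d$. On $|z|=2$, the numerator is therefore at most $(5/2)^d$ in modulus, and the denominator is at least $2^{-d}$. Cauchy's estimate gives
$$|u_j(t)-\pi_j|=|A^N(j,j)|\le5^d2^{-N}\le2\cdot5^de^{-\gamma t/2},$$
which implies (6.5).

Set $t_1=(4d+L)/\gamma$ and $\beta=8t_1/L\le32\Lambda/\gamma$. Suppose first that $\pi_j\le\sqrt{\pi_\star}$. For $t\ge t_1$, (6.5) gives $u_j(t)\le2\sqrt{\pi_\star}\le e^{-L/4}$. For $0<t\le t_1$, applying (6.1) with $a=\lceil t_1/t\rceil$ then gives $u_j(t)\le e^{-t/\beta}$. If instead $\pi_j>\sqrt{\pi_\star}$, then $\pi_\star/\pi_j\le\sqrt{\pi_\star}$. In all cases,
$$\frac{\pi_\star}{\pi_j}u_j(t)\le2\sqrt{\pi_\star}+e^{-t/\beta}.\tag{6.6}$$

Let $\bar u(t)$ be the average of the left side of (6.6) over the $k$ states with the largest $h_j$, and let $J=\int_0^\infty e^{-t/\tau}\bar u(t)\,dt$. By (6.4) and (6.6),
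$$\pi_\star h_{(k)}\le\pi_\star\tau+2e^7J,\qquad J\le2\tau\sqrt{\pi_\star}+\beta.$$
For $t\ge t_0$ we also have $\bar u(t)\le2/k$, and hence $\bar u(t)\le2\sqrt{\pi_\star}+\sqrt{2/k}\,e^{-t/(2\beta)}$. Using Lemma 6.1 on $[0,t_0]$, we get a second bound,
$$J\le2\tau\sqrt{\pi_\star}+\frac{6t_0}{\ln2k}+2\beta\sqrt{2/k}.$$
Finally, $\ln2k\le2L$ gives
$$\pi_\star\tau\le\tau\sqrt{\pi_\star}=\frac{de^{-L/2}}\gamma\le\frac{Cd}{\gamma L^2}\le\frac{C\Lambda}{\gamma\ln2k}.$$
The two bounds on $J$ now yield the two bounds in the statement. $\square$

### 6.2 Proof of Theorem 3.3

Put $\widehat\pi_i=N_i/m$. The variable $N_{ij}-N_iM(i,j)$ is a sum of martingale differences, with total variance at most $mQ(i,j)$. Also,
$$\widehat\pi_i-\pi_i=\sum_j\pi_i\pi_j\Big(\frac{\widehat\pi_i}{\pi_i}-\frac{\widehat\pi_j}{\pi_j}\Big).$$
Therefore
$$\mathbb E\,|||\widehat Q-Q|||\le\sqrt{\frac Sm}+\sum_{i\ne j}\pi_i\pi_j\,\mathbb E\Big|\frac{\widehat\pi_i}{\pi_i}-\frac{\widehat\pi_j}{\pi_j}\Big|.\tag{6.7}$$

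**Reduction to commute times.** Fix $i\ne j$ and let $v(x)=\kappa_{ij}\mathbb P_x(T_i<T_j)$. By (2.2), the function $v-Mv$ equals $1/\pi_i$ at $i$, equals $-1/\pi_j$ at $j$, and vanishes elsewhere. Hence
$$m\Big(\frac{\widehat\pi_i}{\pi_i}-\frac{\widehat\pi_j}{\pi_j}\Big)=v(X_0)-v(X_m)+\sum_{t<m}\big(v(X_{t+1})-Mv(X_t)\big).$$
Each martingale increment has second moment
$$\|v\|_\pi^2-\|Mv\|_\pi^2\le2\langle v,v-Mv\rangle_\pi=2\kappa_{ij}.$$
The expectation on the right of (6.7) is thus at most $\kappa_{ij}/m+\sqrt{2\kappa_{ij}/m}$. By stationarity it is also at most $2$. Together these bounds show that it is at most $3\sqrt{\kappa_{ij}/m}$.

**Summing the commute times.** Take $\tau=st_0/\ln s\ge t_0$. Write $g_j\le a_j+b_j$, where
$$a_j=\int_0^{t_0}u_j(t)\,dt,\qquad b_j=\int_{t_0}^\infty e^{-t/\tau}u_j(t)\,dt.$$
By (6.1), $\sum_jb_j\le2\tau$. Let $B$ consist of the $\lceil s\rceil$ states with the largest $a_j$. Lemma 6.1 gives $\sum_{j\in B}a_j\le12\tau$, and $a_j\le6\tau/s$ for $j\notin B$. By Cauchy–Schwarz and $\|\pi\|_{1/2}\le s$,
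$$\sum_j\sqrt{\pi_jg_j}\le\sqrt{2\tau}+\sqrt{12\tau}+\sqrt{6\tau/s}\sum_j\sqrt{\pi_j}\le8\sqrt\tau.$$
Lemma 6.2 now gives
$$\sum_{i\ne j}\pi_i\pi_j\sqrt{\kappa_{ij}}\le\frac{e^{7/2}}{\sqrt\tau}\Big(\sum_j\sqrt{\pi_jg_j}\Big)^2\le C\sqrt\tau.$$
The risk in (6.7) is at most $\sqrt{S/m}+C\sqrt{\tau/m}$, as required. $\square$

### 6.3 Proof of Theorem 3.2 (part 1): the precision term

It is enough to prove the lower bound for each summand of $m_\infty$ separately. From now on, $\alpha=16\varepsilon\le1/2$, and $d_H$ is the Hamming distance. We use a standard form of Fano's method (Tsybakov, 2009, Chapter 2).

**Lemma 6.4.** *Let $K\ge32$. Suppose that parameters $\vartheta_\sigma$ and laws $\mathbb P_\sigma$, indexed by $\sigma\in\{\pm1\}^K$, satisfy*
$$\|\vartheta_\sigma-\vartheta_{\sigma'}\|\ge\alpha\,d_H(\sigma,\sigma')/K,\qquad{\rm KL}(\mathbb P_\sigma\|\mathbb P_0)\le K/50$$
*for some law $\mathbb P_0$. Then, under some $\mathbb P_\sigma$, any given estimator has error at least $\varepsilon$ with probability at least $1/2$.*

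**Proof.** The Varshamov–Gilbert lemma supplies at least $2^{K/8}$ indices at mutual distance at least $K/8$. Their parameters are $2\varepsilon$-separated. By Fano's inequality, the error probability is at least $1-(K/50+\ln2)/(K\ln2/8)\ge1/2$. $\square$

For two stationary chains, the divergence between the trajectory laws is
$${\rm KL}(\pi\|\pi')+m\sum_i\pi_i\,{\rm KL}\big(M(i,\cdot)\,\|\,M'(i,\cdot)\big).$$
We always bound each divergence in this expression by the corresponding $\chi^2$ divergence.

Let $\pi=(\pi_\star,\pi_\star,u,\dots,u)$, where $u=(1-2\pi_\star)/(d-2)\ge1/d$. Put $K=\lfloor(d-2)/2\rfloor$, so that $uK\ge1/4$. Let $v_\sigma=\alpha u\,(0,0,\sigma,-\sigma)$, with a zero appended if $d$ is odd, and define
$$M_0=\mathbf 1^\top\pi,\qquad M_\sigma=M_0+(e_1-e_2)^\top v_\sigma.$$
Each $M_\sigma$ is a positive kernel with stationary distribution $\pi$. Since $M_\sigma^2=M_0$, it has $\gamma_\star=1$. Moreover,
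$$\|M_\sigma-M_{\sigma'}\|_\infty=4\alpha u\,d_H(\sigma,\sigma'),\qquad{\rm KL}(\mathbb P_\sigma\|\mathbb P_0)\le2m\pi_\star\alpha^2.$$
Lemma 6.4 gives the term $d/(\varepsilon^2\pi_\star)$.

We also have $\|M_\sigma-M_0\|_\infty\ge2\varepsilon$. By the Bretagnolle–Huber inequality, every estimator fails on one of these two chains with probability at least $\frac14e^{-2m\pi_\star\alpha^2}$. Since $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$, this gives the term $\ln(1/\delta)/(\varepsilon^2\pi_\star)$. $\square$

### 6.4 Proof of Theorem 3.2 (part 2): the mixing terms

Both terms follow from one reduction.

**Lemma 6.5 (Twin states).** *Let $P$ be a positive kernel with stationary distribution $\rho$, all of whose nontrivial eigenvalues vanish. Let $B$ be a set of states. Let $p$ be the probability that a stationary $m$-step trajectory of $(1-\gamma)I+\gamma P$ misses some state of $B$.*

*Split each state of $B$ into two states of equal mass. There is a family of chains with this split stationary distribution and with $\gamma_\star=\gamma$ such that every estimator has $\|\cdot\|_\infty$ error at least $1/2$, with probability at least $p/2$, on some member.*

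**Proof.** Call the twins $b^+$ and $b^-$. Let $\widetilde P$ move according to $P$ and choose uniformly between twins. For $\sigma\in\{0,1\}^B$, let $\Pi_\sigma$ be the permutation that exchanges $b^+$ and $b^-$ exactly when $\sigma_b=1$. Put
$$M_\sigma=(1-\gamma)\Pi_\sigma+\gamma\widetilde P.$$
The split distribution is stationary. On functions that agree on twins, $M_\sigma$ acts as $(1-\gamma)I+\gamma P$. Each $(e_{b^+}-e_{b^-})^\top$ is an eigenvector with eigenvalue $\pm(1-\gamma)$. Thus $\gamma_\star=\gamma$.

Flipping $\sigma_b$ changes the kernel by $2(1-\gamma)\ge1$ in $\|\cdot\|_\infty$. It does not change the probability of any trajectory that avoids $b^\pm$. Draw $\sigma$ uniformly. For each trajectory that misses a pair of twins, fix one such pair and match every $\sigma$ with its flip at that pair. The two matched kernels have equal posterior probability, and no estimate is at distance less than $1/2$ from both. $\square$

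**The second term of $m_\infty$.** Let $B$ consist of $k=\lfloor(d-1)/2\rfloor$ states of mass $2\pi_\star$. Let $d-2k$ further states share the remaining mass equally, and take $P=\mathbf 1^\top\rho$.

A given state of $B$ is missed with probability $a=(1-2\pi_\star)(1-2\gamma\pi_\star)^m$. Two given states are both missed with probability $(1-4\pi_\star)(1-4\gamma\pi_\star)^m\le a^2$. The second moment method gives $p\ge ka/(1+ka)$. If $m\le\ln(d/\delta)/(8\gamma\pi_\star)$, then
$$ka\ge\frac d3e^{-4\gamma\pi_\star m}\ge\frac{\sqrt{d\delta}}3\ge3\delta,$$
and so $p/2>\delta$.

**The third term of $m_\infty$.** Take $P$ from Lemma 6.6 below, and $B=\{o\}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$p\ge(1-2\pi_\star)\exp(-C\gamma\pi_\star Lm/d).$$
If $m\le cd\ln(1/\delta)/(\gamma\pi_\star L)$, then $p/2\ge0.4\sqrt\delta>\delta$.

In both cases the split chain has $d$ states and minimum stationary probability $\pi_\star$. This completes the proof of Theorem 3.2. $\square$

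**Lemma 6.6 (A rarely entered state).** *Let $d\ge66$ and $\pi_\star\le1/d$. On $d-1$ states, let $\rho$ give mass $2\pi_\star$ to a state $o$ and mass $u=(1-2\pi_\star)/(d-2)$ to each other state. There is a positive kernel $P$ with stationary distribution $\rho$, all of whose nontrivial eigenvalues vanish, such that*
$$P(i,o)\le C\pi_\star L/d\qquad\text{for all }i\ne o.$$

**Proof.** Put
$$n=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad\eta=\frac{\pi_\star}{3n},\qquad q=\eta^{2/n},\qquad r=1-\frac4n.$$
Name the other states $c_0,\dots,c_{n-1}$, with indices modulo $n$, and $\ell_1,\dots,\ell_{n'}$, where $n'=d-2-n\in\{n-1,n\}$. Let $\nu$ be the uniform distribution on the $c_k$. Define a kernel $V$ by
$$e_oV=qe_o+(1-q)\nu,\qquad e_{c_k}V=qe_{c_{k-1}}+(1-q)\nu,$$
$$e_{\ell_1}V=\nu,\qquad e_{\ell_k}V=e_{\ell_{k-1}}\quad(k\ge2).$$
The vectors $x_k=e_{c_k}-e_o$ and $y_k=e_{\ell_k}-\nu$ form a basis of the sum-zero vectors. Since $\nu V=\nu$,
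$$x_kV=qx_{k-1},\qquad y_1V=0,\qquad y_kV=y_{k-1}\quad(k\ge2).$$
Let $\Delta$ be the matrix with
$$x_0\Delta=\eta y_{n-1},\qquad y_1\Delta=-\eta x_0$$
that annihilates $\rho$ and all the other basis vectors. Set
$$P=r(V+\Delta)+\mathbf 1^\top(\rho-r\rho V).$$
Its rows sum to $1$, and $\rho P=\rho$.

*Positivity.* Write $e_i-\rho=\sum_ka_kx_k+\sum_kb_ky_k$. Then
$$b_k=(e_i-\rho)(\ell_k),\qquad a_k=(e_i-\rho)(c_k)+\frac1n\sum_lb_l,$$
so $|b_k|\le1$ and $|a_k|\le2$. Every entry of $\Delta$ therefore has modulus at most $3\eta$.

Next, $\rho V(o)\le\rho(o)$ and $\rho V(\ell_k)\le u$. Since $\pi_\star\le u$, we also have
$$\rho V(c_k)=u+\frac{2(1-q)\pi_\star+u}n\le\Big(1+\frac3n\Big)u.$$
Thus, entry by entry, $\rho-r\rho V>\rho/n\ge3\eta$. This shows that $P$ is positive.

*Spectrum.* On sum-zero vectors, $P$ acts as $r(V+\Delta)$. In the chosen basis, the weighted digraph of $V+\Delta$ has exactly two simple cycles:
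$$x_0\to x_{n-1}\to\dots\to x_1\to x_0,\qquad x_0\to y_{n-1}\to\dots\to y_1\to x_0.$$
They share a vertex, both have length $n$, and their weights are $q^n$ and $-\eta^2$. On this subspace, the cycle expansion of the determinant gives
$$\det\big(I-z(V+\Delta)\big)=1-(q^n-\eta^2)z^n=1.$$
All nontrivial eigenvalues of $P$ therefore vanish.

*Entrance probabilities.* For $i\ne o$ we have $V(i,o)=0$. Hence
$$P(i,o)\le3\eta+2\pi_\star(1-rq)\le\frac{\pi_\star}n\Big(9+4\ln\frac{3n}{\pi_\star}\Big)\le\frac{C\pi_\star L}d,$$
where the last step uses $n\le1/\pi_\star$. $\square$

### 6.5 Proof of Theorem 3.4

**The term $S/\varepsilon^2$.** Let $N=2\lfloor\sqrt S/2\rfloor\le d$. For a sign matrix $\sigma$ of size $N/2\times N/2$, put
$$M_\sigma=\frac1N\mathbf 1^\top\mathbf 1+\frac\alpha N\begin{pmatrix}\sigma&-\sigma\\-\sigma&\sigma\end{pmatrix}.$$
This kernel is doubly stochastic, its nontrivial eigenvalues have modulus at most $\alpha\le1/2$, and $|||Q_\sigma|||_{1/2}\le N^2\le S$. With $K=N^2/4$, we have $|||Q_\sigma-Q_{\sigma'}|||=2\alpha\,d_H(\sigma,\sigma')/K$. The divergence from independent uniform states is at most $m\alpha^2$. Lemma 6.4 gives this term.

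**Parameters for the second term.** Since $s\ge\sqrt S$, the even integer $k=2\lfloor s/32\rfloor$ is at least $64$. We need a positive probability vector $(f_1,\dots,f_n)$ and real numbers $w_1,\dots,w_n$ with the following properties, where $q=w_1$ and $\theta_t=\sum_{t'>t}f_{t'}$.

1. Neither $1-\sum_tw_tz^t$ nor $(1-\sum_tf_tz^t)/(1-z)$ has a zero in $|z|<2$.
2. We have $1/2\le q<f_1$, and $|w_t|\le f_t/(4k)$ for $t\ge2$.
3. We have $\sum_{t\ge1}\sqrt{\theta_t}\le1/k$.

Let $b=\lfloor\frac14\ln d\rfloor$. If $b\ge16\ln(4kb)$, take the sequences from Lemma 6.7 below. Then $kn+1=16k4^b+1\le e^{4b}\le d$. Otherwise $\ln d\le C\ln(s\ln d)$, and we take $n=1$, $f_1=1$ and $q=1/2$. In both cases,
$$kn+1\le d,\qquad\frac1{1-q}\ge\frac{c\ln d}{\ln(s\ln d)}.\tag{6.8}$$

**The family of chains.** For $\sigma\in\{\pm1\}^{k/2}$, let $\nu=(\mathbf 1+\alpha(\sigma,-\sigma))/k$. The reference chain will be the one with uniform $\nu$.

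Define a kernel $P^\circ$ on $[k]\times\{0,\dots,n-1\}$, and call the second coordinate the *level*. From $(i,t)$ with $t\ge1$, the chain moves to $(i,t-1)$. From level zero,
$$P^\circ\big((i,0),(i',t-1)\big)=w_t\mathbf 1\{i=i'\}+(f_t-w_t)\nu_{i'}\qquad(1\le t\le n).$$
These entries are positive by property 2, and they sum to $1$.

Let $A$ and $W$ be the companion matrices with first rows $f$ and $w$ and ones on the subdiagonal. Then
$$P^\circ=I\otimes W+(\mathbf 1^\top\nu)\otimes(A-W).$$
Since $\mathbf 1^\top\nu$ is an idempotent of rank one, $P^\circ$ is similar to the direct sum of $A$ and $k-1$ copies of $W$. By property 1, its nontrivial eigenvalues have modulus at most $1/2$. Its stationary distribution is $\pi^\circ(i,t)=\nu_i\theta_t/Z$, where $Z=\sum_{t\ge0}\theta_t\ge1$.

The $k^2$ transitions within level zero would make the half-norm too large, so we route them through a new state $*$. Put $a=f_1-q\le1/2$ and $\xi=\sum_i\nu_ie_{(i,0)}$. The level-zero part of row $(i,0)$ of $P^\circ$ is $qe_{(i,0)}+a\xi$. Define two rectangular stochastic matrices:

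- $R$ is obtained from $P^\circ$ by replacing $a\xi$ with $ae_*$ in each of these rows.
- $U$ is the identity with one additional row, $U(*,\cdot)=\xi$.

Then $P^\circ=RU$, so the irreducible kernel $P=UR$ has the same nonzero spectrum as $P^\circ$. Its stationary distribution $\pi=\pi^\circ R$ is
$$\pi(*)=\frac aZ,\qquad\pi(i,0)=\frac{(1-a)\nu_i}Z,\qquad\pi(i,t)=\frac{\nu_i\theta_t}Z\quad(t\ge1).$$
From $*$, it stays put with probability $a$, moves to $(i,0)$ with probability $q\nu_i$, and moves to $(i,t-1)$ with probability $f_t\nu_i$ for $t\ge2$.

The hard chains are
$$M_\sigma=(1-2\gamma)I+2\gamma P.$$
They have $kn+1\le d$ states and $\gamma_\star\ge\gamma$.

**The half-norm.** We bound $\sum_{x,y}\sqrt{Q_\sigma(x,y)}$ by type of transition, using Cauchy–Schwarz and property 3.

- Self-loops contribute at most $\sum_x\sqrt{\pi(x)}\le\sqrt k+2$.
- Downward moves contribute at most $\sqrt k\sum_{t\ge1}\sqrt{\theta_t}\le1$.
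- The $2k$ moves between $*$ and level zero contribute at most $\sqrt{2k}$.
- For each $t\ge1$, the $k(k+1)$ moves from $*$ or level zero to level $t$ have total mass at most $\theta_t$. Over all $t$, they contribute at most $\sqrt{k(k+1)}/k\le2$.

The total is at most $4\sqrt k$, so $|||Q_\sigma|||_{1/2}\le16k\le S$.

**Separation and divergence.** Passing to marginals,
$$|||Q_\sigma-Q_{\sigma'}|||\ge\Big(1-\frac aZ\Big)\|\nu_\sigma-\nu_{\sigma'}\|_1\ge\frac{\alpha\,d_H(\sigma,\sigma')}{k/2}.$$

The only transition probabilities that depend on $\sigma$ are those from $*$ to level zero, and those from $*$ or level zero to higher levels. Under the reference chain, their total stationary mass is at most $2\gamma(a+1-f_1)=2\gamma(1-q)$. By property 2, each of them differs from its reference value by a relative amount of at most $2\alpha$. Each stationary probability differs by a relative amount of at most $\alpha$. Hence
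$${\rm KL}(\mathbb P_\sigma\|\mathbb P_0)\le\alpha^2+12\alpha^2\gamma(1-q)m.$$
This is at most $k/100$ when $m\le ck/(\gamma(1-q)\varepsilon^2)$. Lemma 6.4 with $K=k/2$, together with (6.8), completes the proof. $\square$

**Lemma 6.7 (Two zero-free polynomials).** *Let $k,b$ be positive integers with $b\ge16\ln(4kb)$. There are sequences $f,w$ of length $n=4^{b+2}$ that satisfy properties 1–3 and $1-q\le8\ln(4kb)/b$.*

**Proof.** Put $\eta=(4kb)^{-2}$ and $q=\eta^{4/b}$. Then $1-q\le8\ln(4kb)/b\le1/2$, and $q\le e^{-1/b}<1-\eta$. Let $\ell(z)=\sum_{t=1}^bz^t/t$, and expand
$$e^{\eta\ell(z)}=\sum_{t\ge0}\beta_tz^t,\qquad e^{-\ell(z)}=\sum_{t\ge0}\varphi_tz^t=1-z+O(z^{b+1}).$$
Define
$$f_t=\beta_{t-1}-\beta_t\quad(1\le t<n),\qquad f_n=\beta_{n-1},\qquad w_t=-q^t\varphi_t\quad(1\le t\le n).$$
Then $\sum_tf_t=1$, $f_1=1-\eta$, $w_1=q$, and $\theta_t=\beta_t$ for $t<n$.

*Coefficient estimates.* Take coefficients with negative index to be zero. Differentiation gives
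$$t\beta_t=\eta\sum_{i=1}^b\beta_{t-i},\qquad t\varphi_t=-\sum_{i=1}^b\varphi_{t-i}.$$
For $t\ge1$ and $j=\lceil t/b\rceil$, we claim that
$$|\varphi_t|\le\frac1{(j-1)!},\qquad\frac{(\eta/b)^j}{j!}\le\beta_t\le\frac\eta{(j-1)!}.\tag{6.9}$$
We argue by induction on $t$. For $j=1$, the bound on $\varphi_t$ is immediate, and the sum defining $t\beta_t$ has $t$ nonzero terms, each at most $1$. For $j\ge2$, the upper bounds follow from $b/t\le1/(j-1)$ and $\lceil(t-i)/b\rceil\ge j-1$. For the lower bound, keep only the term $\beta_{(j-1)b}$ in the sum and use $t\le jb$.

Subtracting consecutive recurrences gives $t\beta_t-(t-1)\beta_{t-1}\le\eta\beta_{t-1}$, that is,
$$\beta_{t-1}-\beta_t\ge(1-\eta)\beta_{t-1}/t.$$
So $(\beta_t)$ is decreasing, and $f_t\ge\beta_t/(2t)>0$ for $1\le t\le n$.

*Property 2.* We have already seen that $1/2\le q<f_1$. For $2\le t\le b$, we have $w_t=0$. For $t>b$, we have $j\ge2$ and $q^t\le\eta^{4(j-1)}\le\eta^{2j}$. By (6.9),
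$$\frac{|w_t|}{f_t}\le2j^2b\,(b\eta)^j\le8b\,(b\eta)^2\le\frac1{4k}.$$

*Property 3.* Again by (6.9),
$$\sum_{t\ge1}\sqrt{\theta_t}\le b\sqrt\eta\sum_{j\ge0}(j!)^{-1/2}\le4b\sqrt\eta=\frac1k.$$

*Property 1.* The two polynomials are Taylor truncations of $F(z)=e^{-\ell(qz)}$ and $F(z)=e^{\eta\ell(z)}$, and all omitted terms have degree at least $n$. Let $B=4^{b+1}$. On $|z|\le4$ we have $|\ell(z)|\le B$, so both functions satisfy $e^{-B}\le|F(z)|\le e^B$ there. By Cauchy's estimate, their coefficients of degree $t$ have modulus at most $e^B4^{-t}$. On $|z|\le2$, the omitted terms therefore sum in modulus to at most $2e^B2^{-n}$. Since $n=4B$, this is less than $e^{-B}$, and neither truncation vanishes on that disc. $\square$
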